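# The Bandwidth and Synchronization Cost of Betweenness Centrality using Multpath Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandes' algorithm for betweenness centrality and its matrix-based parallelizations count the shortest paths between all pairs of vertices. We bound the communication that this requires for a graph with $n$ vertices and $m$ edges, on $p$ processors with $M$ words each. We assume that the graph does not fit on one processor and that the $n^2$ counts do not fit in the machine, each by a polylogarithmic margin. Let $B=n^2/(pM)$ and $\kappa=\min\{m/n,\sqrt{m/M}\}$.

Our main results concern *multpath algorithms*, which build exact counts by merging and concatenating sets of walks, under any schedule. In the worst case they move $\tilde\Omega(n^2\kappa/p)$ words per processor. On undirected graphs with positive integer weights and diameter $d\le\min\{m/M,\sqrt B\}$, at least a constant times $\log n$, they need $\tilde\Omega(B(d+\kappa))$ supersteps. Thus the diameter is paid once per batch of sources. In this range, and for $p\le M$, both bounds are tight up to polylogarithmic factors.

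For arbitrary algorithms that report all distances in polynomially many supersteps, we prove lower bounds of $\tilde\Omega(n^2/p)$ words and $\tilde\Omega(B)$ supersteps.

## 1 Introduction

Large graph computations are often limited by data movement and synchronization. Writing them as sparse matrix products lets them inherit efficient parallel schedules. However, an optimal schedule for each product need not be optimal for the graph problem, since another algorithm may use different products.

We study this gap for betweenness centrality (BC). Brandes' algorithm [5] counts the shortest paths from one source, uses the counts, and discards them, so it needs little memory. The Maximal Frontier Betweenness Centrality (MFBC) algorithm of Solomonik, Besta, Vella, and Hoefler [19] does this for as many sources as fit in the machine, which gives $B=n^2/(pM)$ batches. On unweighted graphs of diameter $d$, their analysis gives
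$$O\Big(\frac{n^2}{p}\sqrt{m/M}\Big)\ \text{words per processor}\qquad\text{and}\qquad \tilde O\big(B\,d\,\sqrt{m/M}\big)\ \text{latency}.$$
They prove no lower bound, and they suggest that the latency might be improved.

There are good reasons to suspect each factor. The input has only $m$ words and the counts need not be stored, so it is not clear that even $n^2$ words must move. Searches can be pipelined, which makes the diameter an additive cost in other settings [10, 12]. Path doubling and hubs remove the dependence on the diameter when all pairs fit in memory [16, 21].

We show that the costs are inherent in the arithmetic that MFBC uses. Our model of *multpath algorithms* requires each word to describe walks between one pair of vertices. It allows any order of products, any layout, replication, recomputation, and free knowledge of the graph when choosing the schedule. When $m/M$ and $B$ are at least polylogarithmic, we prove the following.

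- **Bandwidth.** On an unweighted graph of diameter $O(\log n)$, every multpath algorithm moves $\tilde\Omega(n^2\kappa/p)$ words at some processor, where $\kappa=\min\{m/n,\sqrt{m/M}\}$ (Theorem 3).
- **Synchronization.** On an integer-weighted graph of diameter at most $d$, every multpath algorithm takes $\tilde\Omega(B\min\{d,m/M,\sqrt B\})$ supersteps (Theorem 5). For sparse graphs with $p=M=d=\Theta(\sqrt n)$, this is $\tilde\Omega(n^{3/2})$.
- **Unrestricted algorithms.** Reporting all distances in polynomially many supersteps takes $\tilde\Omega(n^2/p)$ words and $\tilde\Omega(B)$ supersteps, whatever the words encode (Theorem 6).

For $p\le M$ and $d\le\min\{m/M,\sqrt B\}$, one schedule matches the multpath bounds up to polylogarithmic factors (Theorem 8). The bandwidth bound also corrects the speedup that [19] states for unlimited memory (Section 5.2.1).

All our lower bounds concern algorithms that form the pairwise counts or distances, as Brandes' method does. They do not cover a method that reaches the $n$ scores without forming these quantities.

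## 2 Notation, Background, Concepts

Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $n,m,d$ | bounds on the vertices, edges, and diameter; $\nu=\log_2 n$ |
| $\tau(s,t),\ \bar\sigma(s,t)$ | distance and number of shortest paths from $s$ to $t$ |
| $p,M$ | number of processors and words of memory per processor |
| $W,S$ | bandwidth cost and number of supersteps |
| $B$ | $n^2/(pM)$, the number of batches |
| $\kappa$ | $\min\{m/n,\sqrt{m/M}\}$ |

*Table 1: Main symbols.*

### 2.1 Basic Graph Notation

The class $\mathcal G(n,m,d)$ consists of the connected undirected graphs with at most $n$ vertices, at most $m$ edges, positive integer weights, and all distances at most $d$. Unless stated otherwise, $n$ is large and
$$n\le m\le n^2,\qquad m\le pM,\qquad m/M\ge\nu^C,\qquad B\ge\nu^C,\qquad C\nu\le d\le n,\tag{1}$$
where $C$ is a sufficiently large absolute constant. A tilde hides a fixed power of $\nu$ that does not depend on $C$.

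### 2.2 Basic Combinatorial Structures

**Butterflies.** For $w$ a power of two, the butterfly of width $w$ is a directed acyclic graph with $\log_2w+1$ layers of $w$ vertices and $O(w\log w)$ edges. There is exactly one path from each input to each output. Every vertex lies on exactly $w$ of these $w^2$ paths.

**Expanders [14].** For $w$ a power of four, there is a doubly stochastic $w\times w$ matrix $R_0$ with $O(1)$ nonzeros per row and $\|R_0-\frac1w\mathbf 1\mathbf 1^T\|_2\le 1/2$.

**Depth-robust graphs [7], see also [2].** There is a constant $\varepsilon>0$ with the following property. For all large $h$, some directed acyclic graph on $h$ nodes has in-degree $O(\log h)$ and still contains a path with at least $\varepsilon h$ nodes after any $\varepsilon h$ or fewer nodes are deleted.

**Concentration.** If $Y$ is a sum of independent variables in $[0,a]$, then
$$\Pr[Y\ge 2\,\mathbb EY+at]\le e^{-t}.\tag{2}$$
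By Hoeffding's comparison of sampling with and without replacement [11], (2) also holds with $a=1$ for a sum of independent hypergeometric variables.

### 2.3 Brandes' Algorithm and Earlier Bounds

The centrality of $v$ is the sum, over pairs $s,t\neq v$, of the fraction of shortest $s$–$t$ paths that visit $v$. Brandes' forward pass computes $\tau(s,\cdot)$ and $\bar\sigma(s,\cdot)$, and a backward pass accumulates the scores. MFBC stores a distance and a count together as a *multpath*. Our lower bounds apply to the forward pass alone.

Classical communication bounds fix the scalar products to be evaluated [13, 15], as does recent work on sparse products [6]. The closest to our bandwidth bound is that of Greiner and Jacob [9], who obtain the factor $\sqrt{m/M}$ for one semiring product of a sparse and a dense matrix. There the dense operand is an independent input and the result must be stored. Neither holds for path counting.

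Solomonik, Carson, Knight, and Demmel [20] prove synchronization tradeoffs for specified dependency graphs. Snir [18] proves size–depth tradeoffs for monotone iterated matrix products. These results do not multiply the depth by a number of batches.

Such a product does appear for memory-hard hash functions [3]. Alwen, Blocki, and Pietrzak [2] derive it from depth-robustness, by deleting the nodes stored at periodic checkpoints. We borrow this idea. Hashing forces an algorithm to follow the given dependencies, whereas path sums can be regrouped and shortcut. Section 4.2 deals with that freedom.

## 3 Multpaths for a General Cost Model

**Machine.** In a superstep, each processor first computes locally, with unlimited time and scratch space. It then sends at most $M$ words, receives at most $M$ words, and discards all but $M$ words. The number of supersteps is $S$. The largest number of words that one processor sends and receives in total is $W$.

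A round of messages is a special case of a superstep, so lower bounds on $S$ also bound latency. A processor may *report* a result during local computation. Reporting is free, and the result need not be stored.

**Multpath algorithms.** Every word has a *label* $(u,v)$ and a *support*, which is a set of walks from $u$ to $v$. Initially each word holds one edge in one direction. These words may be placed and replicated freely, up to $M$ per processor. A processor may do the following.

1. Copy a word or scale it by a constant, keeping its label and support.
2. Add two words with the same label. The new support is the union of the two.
3. Multiply words labeled $(u,v)$ and $(v,x)$. The result has label $(u,x)$, and its support consists of all concatenations.

Every pair $s\ne t$ must be reported. To report $(s,t)$, a processor needs a word whose support contains every shortest $s$–$t$ path. The schedule may depend arbitrarily on the graph.

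One may also allow a word to be reversed. Keeping a reversed twin of every word simulates this and only doubles $M$ and $W$, so we omit it.

The model contains the forward passes of Brandes' algorithm and of MFBC. It also contains path counting by elimination, by separators, or by other classical products of vertex-indexed submatrices. It excludes words that mix different vertex pairs, as in Strassen's algorithm, and approximations that omit paths.

We use one property, which follows by induction on the operations:

> **Concatenation.** If a word is computed from a set of words, then every walk in its support is a concatenation of walks from their supports.

**Phases.** A *phase* is an interval of supersteps of one processor. Its *boundary words* are those held at its start, received during it, sent during it, or kept at its end. Nothing is kept after the last superstep.

As in [13, 15], the *standard division* closes a phase once its traffic reaches $M$. It has at most $p(W/M+1)$ phases, each with traffic below $3M$ and at most $5M$ boundary words.

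## 4 Lower Bounds

### 4.1 Bandwidth: Assembling a Random Path

#### 4.1.1 The Mixing Matrix

**Intuition.** We need layers in which a random walk quickly forgets its start, and in which a small set of vertex pairs offers little reuse. The second property must hold for every power of the transition matrix, since an algorithm may precompute powers.

**Formalism.**

**Lemma 1.** *Let $w\ge4$ be a power of four, $\ell=\log_2w+1$, and $1\le k\le w$. There is a doubly stochastic $w\times w$ matrix $R$ with $O(k)$ nonzeros per row such that:*

*(a) For $j\ge\ell$, all entries of $R^j$ lie in $(0,2/w]$.*

*(b) Let $j\ge1$, and let $Q$ keep at most $\mu$ entries of $R^j$ and be zero elsewhere. Then $Q=Q'+Q''$, where both terms are nonnegative, and the row sums of $Q'$ and the column sums of $Q''$ are at most*
$$\gamma=\sqrt{12\mu\ell/(wk)}+4\ell/k .$$

*Proof.* Let $R_1$ be the average of $k$ independent random permutation matrices. For nonempty index sets $I,J$, the inequality
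$$\mathbf 1_I^TR_1\mathbf 1_J\le 2|I||J|/w+2(|I|+|J|)\ell/k\tag{3}$$
fails with probability at most $w^{-2(|I|+|J|)}$, by (2). These probabilities sum to at most $(\sum_{i\ge1}w^{-i})^2<1$. Fix $R_1$ so that (3) always holds, and let $R=R_0R_1$.

We have $\|R^j-\frac1w\mathbf 1\mathbf 1^T\|_2\le2^{-j}$, which gives (a). Moreover, $R^j=UR_1$ for a doubly stochastic $U$. Since $U$ is a convex combination of permutation matrices, (3) also holds for $R^j$. In particular, every entry of $R^j$ is at most $6\ell/k$.

For (b), repeatedly move a remaining row of sum at most $\gamma$ to $Q'$, or a remaining column of sum at most $\gamma$ to $Q''$. Suppose this stops at a nonzero submatrix whose larger dimension is $x$. Its total exceeds $\gamma x$. That total is at most $6\mu\ell/k$, and by (3) it is at most $2x^2/w+4x\ell/k$. Hence
$$\gamma<\frac{2x}{w}+\frac{4\ell}{k}<\frac{12\mu\ell}{wk\gamma}+\frac{4\ell}k\le\gamma,$$
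a contradiction. ∎

#### 4.1.2 Graph and Lower Bound

**Intuition.** Follow one random shortest path through the computation. No processor is likely to assemble it from short pieces alone. So some phase must join pieces into a long subpath and pass that subpath on. Each phase can do this for only a small fraction of the paths.

**Formalism.** Let $w=\Theta(n/\nu^6)$ be a power of four, and let $k=\min\{w,\lfloor m/(w\nu^2)\rfloor\}$. Then
$$k=\Omega(\nu^4),\qquad k=\tilde\Omega(m/n),\qquad wk=\Omega(m/\nu^{12}).$$
The unweighted graph $G_1$ has layers $0,\dots,L$ of $w$ vertices each, where $L=10\ell$. Consecutive layers are joined by the nonzero pattern of $R$. There are at most $n$ vertices and $m$ edges, and Lemma 1(a) gives diameter $O(\nu)$.

The next lemma uses only the assumption $n\le m\le n^2$ from (1), and it needs no limit on memory.

**Lemma 2.** *Divide the execution of a multpath algorithm on $G_1$ into $\Phi$ phases, each with at most $\mu\le m/\nu^{18}$ boundary words. Then*
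$$\Phi\mu=\tilde\Omega\big(n^2\min\{m/n,\sqrt{m/\mu}\}\big).$$

*Proof.* The parameters give $\gamma=o(\nu^{-2})$. Let $X_\phi$ be the set of labels of the boundary words of phase $\phi$. Call a walk *carried* if it lies in the support of a boundary word of some phase. We use two facts.

(A) Every shortest $s$–$t$ path is a concatenation of carried walks with labels in $X_{\phi(s,t)}$, where $\phi(s,t)$ is a phase that reports $(s,t)$.

(B) Every carried walk with at least two edges is a concatenation of at least two carried walks, such that their labels and its own label lie in one set $X_\phi$.

Fact (A) is the concatenation property. For (B), take the first superstep in which a word containing the walk is sent, or is kept at the end of a phase. Some such word was computed in its processor's current phase, from words held at the start of that phase or received in earlier supersteps. None of these contains the whole walk, by the choice of superstep. The concatenation property now gives (B).

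*Two estimates.* Choose $v_0$ uniformly in layer $0$, and generate $v_1,\dots,v_L$ with transition matrix $R$. This is a shortest path, and each $v_i$ is uniform in its layer. Fix a set $X$ of at most $\mu$ labels, and write $[a,b]\in X$ for the event $(v_a,v_b)\in X$. Given $a<b$, let $Q$ be $R^{b-a}$ restricted to the labels in $X$ that join layers $a$ and $b$.

First, suppose $i+\ell\le a<b\le j-\ell$. By Lemma 1(b), the entries of $Q$ sum to at most $2w\gamma$. So for any vertices $x,y$,
$$\Pr\big[v_i=x,\ v_j=y,\ [a,b]\in X\big]\le\frac1w\cdot\frac2w\cdot 2w\gamma\cdot\frac2w=\frac{8\gamma}{w^2}.\tag{4}$$

Second, suppose $[i',j']$ and $[a,b]$ are edge-disjoint subintervals of $[i,j]$, with $j'-i'\ge\ell$. Then
$$\Pr\big[[i,j],[i',j'],[a,b]\in X\big]\le\frac{4\mu\gamma}{w^2}.\tag{5}$$
To prove this, assume $j'\le a$; the other order is symmetric. Put $U=R^{i'-i}$ and $H=R^{a-j'}QR^{j-b}$. Bounding the entries of $R^{j'-i'}$ by $2/w$ shows that the probability is at most
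$$\frac2{w^2}\sum_{x,x',y',y}\mathbf 1_X(x,y)\,\mathbf 1_X(x',y')\,U(x,x')\,H(y',y),$$
where $x,x',y',y$ range over layers $i,i',j',j$.

The splitting of $Q$ gives $H=H'+H''$, where the row sums of $H'$ and the column sums of $H''$ are at most $\gamma$. For $H'$, drop the first indicator and sum over $x,y$. For $H''$, drop the second and sum over $x',y'$. Each term contributes at most $\mu\gamma$ to the sum, which proves (5).

*Most paths have a long carried subpath.* Call a subpath *long* if it has at least $4\ell$ edges. Suppose no long subpath is carried. In the decomposition (A), the piece containing edge number $5\ell$ is then an interval $[a,b]\subseteq[\ell,L-\ell]$.

Sum (4) over all $a,b$ and all $w^2$ endpoint pairs $(x,y)$, using $X=X_{\phi(x,y)}$. This shows that the event has probability at most $8L^2\gamma<1/2$.

*Each phase serves few paths.* If some long subpath is carried, take a shortest one, $[i,j]$, and split it by (B) in a phase $\phi$. If one piece has at least $\ell$ edges, then that piece and any other give an event of the form (5) for $X_\phi$.

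Otherwise, the piece $[a,b]$ containing edge number $i+2\ell$ lies in $[i+\ell,j-\ell]$. By (4), the event $[i,j],[a,b]\in X_\phi$ has probability at most $8\mu\gamma/w^2$.

A union bound over phases and positions gives $1/2\le\Phi\cdot O(L^6)\cdot\mu\gamma/w^2$. Thus $\Phi\mu=\tilde\Omega(n^2/\gamma)$, which is the claim. ∎

**Theorem 3.** *Under (1), every multpath algorithm on the unweighted graph $G_1\in\mathcal G(n,m,d)$ has*
$$W=\tilde\Omega(n^2\kappa/p)\qquad\text{and}\qquad S=\tilde\Omega(B\kappa).$$

*Proof.* Apply Lemma 2 to the standard division, with $\mu=5M$. It gives $W/M+1=\tilde\Omega(B\kappa)$. Since $B\ge\nu^C$, the term $1$ can be dropped. Finally, $BM=n^2/p$ and $W\le2MS$. ∎

### 4.2 Synchronization: Paying the Diameter in Every Batch

Let $d^*=\min\{d,m/M,\sqrt B\}$. We show that in any $\tilde\Theta(d^*)$ consecutive supersteps, the machine finishes only about as many pairs as fit in its memory. This holds whatever it has stored beforehand.

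#### 4.2.1 The Skeleton and Its Lifts

**Intuition.** A depth-robust graph keeps a long path when a few nodes are removed. This defeats a pipeline that stores few values per source, but it does not defeat shortcuts.

We therefore replace each node by $w$ vertices and each arc by a mixing network, and then sample one copy of the original graph. A stored shortcut is relevant only if both of its ends are sampled, which has probability about $1/w^2$. Depth-robustness lets us avoid the few that are.

A dense layer inside each arc keeps one processor from advancing far on its own. Wide networks at the two ends keep a few stored values from serving many outputs.

**Formalism.** Assume $d^*\ge\nu^7$. Let $h$ and $N$ be the largest powers of two not exceeding $d^*/\nu^5$ and $n/\nu^3$, respectively. Put $w=N/h$ and $k=\min\{w,\lfloor m/n\rfloor\}$. Since $w=\Omega(n\nu^2/d^*)$, the definition of $d^*$ gives
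$$w^2=\Omega(\nu^4pM)\qquad\text{and}\qquad wk\ge M.\tag{6}$$

Let $\Gamma$ be a depth-robust graph on $h$ *core nodes*. We form the *skeleton* as follows.

- Replace each arc of $\Gamma$ by a chain of four arcs through three new nodes. The middle new node is a *gate*.
- Add nodes $\mathsf s,\mathsf x,\mathsf y,\mathsf t$, the *head* arc $\mathsf s\to\mathsf x$, and the *tail* arc $\mathsf y\to\mathsf t$.
- Add arcs $\mathsf x\to i$ and $i\to\mathsf y$ for each core node $i$.

All arcs except the head and the tail are *inner*. Core node $i$ *owns* the arcs $\mathsf x\to i$ and $i\to\mathsf y$, and the arcs of the chains leaving $i$. An $\mathsf s$–$\mathsf t$ path that uses an inner arc visits its owner.

The graph $G_2$ realizes the skeleton.

- Each of $\mathsf s,\mathsf x,\mathsf y,\mathsf t$ becomes a set of $N$ vertices.
- Each gate becomes a simple $k$-regular bipartite graph, directed from $w$ left vertices to $w$ right vertices.
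- Every other node becomes a set of $w$ vertices.
- Each chain arc becomes a butterfly of width $w$. Butterflies enter a gate on the left and leave it on the right.
- Four butterflies of width $N$ lead from $\mathsf s$ to $\mathsf x$, from $\mathsf x$ to the union of the core nodes, from that union to $\mathsf y$, and from $\mathsf y$ to $\mathsf t$.

There are $O(N\nu^2)\le n$ vertices and $O(N\nu^2+N\nu k)\le m$ edges.

Let $\psi(v)=O(h\nu)$ be the number of edges on a longest directed path ending at $v$. Give edge $(u,v)$ the weight $\psi(v)-\psi(u)\ge1$, and then forget the directions. Every formerly directed path is a shortest path. Each vertex is reached from $\mathsf s$, and each vertex of $\mathsf s$ reaches all of $\mathsf t$, so the diameter is $O(h\nu)\le d$. Hence $G_2\in\mathcal G(n,m,d)$.

A *random lift* independently chooses a uniform edge in each gate and a uniform vertex in every other node. Let $s$ and $t$ be the choices in $\mathsf s$ and $\mathsf t$. Each skeleton arc $e$ determines the unique butterfly path between the choices at its ends. Let $V_e$ be the vertex set of this path, omitting the first vertex unless $e$ leaves $\mathsf s$ or a gate.

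Every $\mathsf s$–$\mathsf t$ path in the skeleton lifts to a shortest $s$–$t$ path, and the sets $V_e$ of its arcs partition the vertices of the lifted path. If $e$ and $f$ share no node, then $V_e$ and $V_f$ are independent. For every vertex $u$,
$$\Pr[u\in V_{\rm head}]\le\frac1N,\qquad\Pr[u\in V_{\rm tail}]\le\frac1N,\qquad\sum_{e\text{ inner}}\Pr[u\in V_e]=O\Big(\frac\nu w\Big).\tag{7}$$
Indeed, one chain arc contributes at most $1/w$. The arcs $\mathsf x\to i$ together contribute at most $h/N=1/w$, and so do the arcs $i\to\mathsf y$. Only a core vertex receives several such contributions, and it receives $O(\log h)$ of them.

#### 4.2.2 Windows and Lower Bound

Let $g=\lceil\nu\rceil$ and $D=\lfloor\varepsilon h/(4g)\rfloor=\Theta(d^*/\nu^6)$.

**Lemma 4.** *In any window of at most $D$ consecutive supersteps, a multpath algorithm on $G_2$ reports $O(\nu pM)$ pairs of $\mathsf s\times\mathsf t$.*

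*Proof.* Let $X_0$ be the set of labels held anywhere at the start of the window. Let $X$ be the set of labels held at the start of any superstep in it. Then $|X_0|\le pM$ and $|X|\le DpM$. The execution is fixed, and we now draw a random lift.

A label $(u,v)$ *links* arcs $e,f$ if they share no node, $u\in V_e$, and $v\in V_f$. We count three kinds of links, using independence, (6), and (7).

1. Links of two inner arcs by labels in $X$. Their number $Y_1$ has expectation $O(DpM\nu^2/w^2)=o(h)$.
2. Links of the head to an inner arc, or of an inner arc to the tail, by labels in $X_0$. Their number $Y_2$ has expectation $O(\nu pM/(Nw))$.
3. Links of the head to the tail by labels in $X_0$. Their number $Y_3$ has expectation at most $pM/N^2$.

*Local progress.* A label $(u,v)$ *crosses* a gate if $u\in V_e$ and $v\in V_f$, where $e$ enters the gate and $f$ leaves it. A given label can cross only one particular gate.

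Let $\alpha_a$ be the probability that $u\in V_e$, given that the gate edge has left end $a$. Define $\beta_b$ likewise for $v$ and the right end $b$. The butterfly property gives $\sum_a\alpha_a\le1$ and $\sum_b\beta_b\le1$. So the crossing probability is
$$\frac1{wk}\sum_{\text{gate edges }(a,b)}\alpha_a\beta_b\le\frac1{wk}.$$

Consider the at most $M$ labels held by one processor at the start of one superstep. By (6), they cross at most one gate in expectation. Whether a gate is crossed depends only on the three new nodes of its chain, so these events are independent across gates. The probability that $g$ or more gates are crossed is therefore at most $1/g!=n^{-\omega(1)}$.

Let $E$ be the event that $Y_1\le\varepsilon h/2$ and that no processor's labels cross $g$ gates in any one superstep of the window. Since $pD\le n^3$, we have $\Pr[E]\ge1/2$. The event $E$ is independent of $(s,t)$.

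**Claim.** *If $E$ holds, $Y_2\le\varepsilon h/2$, and $Y_3=0$, then $(s,t)$ is not reported in the window.*

For every link of kind 1 or 2, delete from $\Gamma$ the owner of one of its inner arcs. At most $\varepsilon h$ nodes are deleted, so a path with at least $\varepsilon h$ core nodes survives. Extend it to an $\mathsf s$–$\mathsf t$ path in the skeleton, and let $\pi$ be its lift. Then $\pi$ has at least $\varepsilon h-1>2gD$ gate edges, and no counted link joins two of its arcs.

Give a subpath of $\pi$ one *anchor* if it starts in $V_{\rm head}$, and one if it ends in $V_{\rm tail}$. Nonconsecutive arcs of $\pi$ share no node, so the absence of links has two consequences.

- A subpath with no anchor that is held at the start of a superstep in the window has its ends in equal or consecutive sets $V_e$. It contains at most one gate edge, and if it contains one, its label crosses that gate.
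- An anchored subpath held at the start of the window also has its ends in equal or consecutive sets $V_e$. It therefore contains no gate edge.

We show by induction on $r$ that a subpath with $a\ge1$ anchors, present in any support by the end of the $r$-th superstep of the window, has at most $agr$ gate edges. Here we consider only words held at the start of the window or created within it. The case $r=0$ is the second consequence above.

A subpath computed in superstep $r$ is a concatenation of pieces held by one processor at the start of that superstep. By $E$, the unanchored pieces contain at most $g$ gate edges in total. Among the pieces that contain a gate edge, at most one starts in $V_{\rm head}$, and only if the whole subpath does. The same holds for pieces ending in $V_{\rm tail}$.

Thus these pieces have at most $a$ anchors in total, and by induction the anchored ones contain at most $ag(r-1)$ gate edges. The sum is at most $agr$, as required.

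Since $\pi$ has more than $2gD$ gate edges, it lies in no support during the window. This proves the claim.

Let $F$ be the number of pairs reported in the window. By the claim, independence, and Markov's inequality,
$$\frac12\cdot\frac F{N^2}\le\Pr[Y_2>\varepsilon h/2]+\Pr[Y_3\ge1]=O\Big(\frac{\nu pM}{Nwh}\Big)+\frac{pM}{N^2}.$$
Since $wh=N$, we obtain $F=O(\nu pM)$. ∎

**Theorem 5.** *Under (1), there is a graph in $\mathcal G(n,m,d)$ on which every multpath algorithm has*
$$S=\tilde\Omega\big(B\cdot\min\{d,\ m/M,\ \sqrt B\}\big).$$

*Proof.* If $d^*<\nu^7$, use Theorem 3. Otherwise use $G_2$. All $N^2$ pairs must be reported, so Lemma 4 gives
$$\lceil S/D\rceil=\Omega\big(N^2/(\nu pM)\big)=\Omega(B/\nu^7).$$
The right side exceeds $2$, and hence $S=\Omega(DB/\nu^7)=\Omega(Bd^*/\nu^{13})$. ∎

### 4.3 Unrestricted Algorithms

**Intuition.** We now let words encode anything. We build a sparse random graph in which *every* set of $\tilde\Theta(M)$ source–target pairs is very unlikely to be entirely far apart. One phase sees too few bits to identify such a set.

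The counting argument is that of Borodin and Cook [4]. It has been applied to matrix products [1], and a related min-entropy argument bounds distance data structures [8]. The task here is to control arbitrary sets among nearly $n^2$ pairs while using only $m$ edges.

**Formalism.** In this subsection a word has $O(\nu)$ bits, and a message has at least one word. A processor's actions are an arbitrary function of its index, the superstep number, shared random bits, its memory, and the messages it receives. Its initial memory may depend arbitrarily on the whole graph.

**Theorem 6.** *Assume (1). Suppose that on every unweighted graph in $\mathcal G(n,m,4)$, such an algorithm has costs at most $W$ and $S\le n^{O(1)}$, and reports all distances without error with probability at least $2/3$. Then $W=\tilde\Omega(n^2/p)$ and $S=\tilde\Omega(B)$.*

*Proof.* Take $N=2^\ell=\Theta(n/\nu^3)$ sources and $N$ targets, and let $\Delta=\ell+5$. Let $K=\Theta(M\nu^4)$ be a power of two, with a sufficiently large constant. By (1), $K\le N^2$.

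*The graph.* For each pair of powers of two $x,y\le N$ with $xy=K$, create a gadget with $x$ left hubs and $y$ right hubs. Join each source to at most $\Delta$ left hubs, so that any $a=\lceil x/4\rceil$ sources have at least $x/2$ neighbors among them. Random choices fail with probability at most $N^a2^x2^{-\Delta a}<1$, so we can fix suitable ones. Join the targets to the right hubs in the same way.

Within each gadget, make each pair of a left and a right hub an edge independently with probability $\rho=1/(10\Delta^3)$. Finally, add a path on three new vertices. Join one end to all sources and left hubs, and the other end to all targets and right hubs.

The graph lies in $\mathcal G(n,m,4)$. A source–target pair *covers* a hub pair of one gadget if the source is adjacent to the left hub and the target to the right hub. Its distance is $3$ if it covers an edge. Otherwise its distance is $4$, and we call it *far*.

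There are at most $\ell+1$ gadgets, so a pair covers at most $\Delta^3$ hub pairs and is far with probability at least $9/10$. Hence, with probability at least $4/5$, at least half of the pairs are far.

*Any $K'=4K(\ell+1)$ pairs cover at least $K/6$ hub pairs.* Let $d_1\ge\dots\ge d_N$ count how often each source occurs among them. Since $\sum_{i\le N}1/i\le\ell+1$, some $i$ has $id_i\ge4K$. After rounding down to powers of two, we find a gadget $(x,y)$ and $x$ sources that are each paired with at least $y$ targets.

Each of these sources sees at least $y/2$ right hubs through its targets. So at least $y/3$ right hubs are each seen by at least $x/4$ of the sources. Otherwise there would be fewer than $(y/3)x+(2y/3)(x/4)=xy/2$ incidences. Each such right hub is covered together with at least $x/2$ left hubs, which gives $K/6$ hub pairs.

It follows that any fixed $K'$ pairs are all far with probability at most $e^{-\rho K/6}$.

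*Counting phases.* Fix random bits for which the algorithm succeeds with probability at least $2/3$ on this distribution, and use the standard division. A phase's reports are determined by its processor, its first and last superstep, its initial memory, and its received words with their senders and times. There are $2^{O(M\nu)}$ such descriptions.

For each description that declares at least $K'$ pairs far, fix $K'$ of them. The probability that any of these sets is entirely far is at most $2^{O(M\nu)}e^{-\rho K/6}\le1/10$.

So on some graph the execution is correct, at least $N^2/2$ pairs are far, and each phase reports fewer than $K'$ of them. Therefore $p(W/M+1)K'\ge N^2/2$, which gives $W/M+1=\Omega(B/\nu^{10})$. Conclude as in Theorem 3. ∎

## 5 Communication Complexity

We now give a schedule that matches Theorems 3 and 5.

### 5.1 A Matching Schedule

**Intuition.** We use the standard 1D and 2D layouts with replication, as in [19]. Heavy edges are relaxed less often than light ones, following the weight categories of Meyer and Zeh [17]. Each vertex then takes part in few relaxations per source. Small frontiers of different sources share a superstep.

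**Formalism.**

**Lemma 7.** *Assume (1) and $p\le M$. Every graph in $\mathcal G(n,m,d)$ has a multpath algorithm with memory $\tilde O(M)$, $W=\tilde O(n^2\kappa/p)$, and $S=\tilde O(B(d+\kappa))$.*

*Proof.* *Traversal.* An edge has class $j$ if its weight lies in $[2^j,2^{j+1})$. For a source $s$, keep an accumulator $T(s,v)$ for each vertex $v\ne s$. Relaxing $(u,v)$ adds the product of $T(s,u)$ and the edge to $T(s,v)$. For $u=s$ it adds the edge itself.

In step $x=0,\dots,d-1$, perform one *relaxation* for each $j$ with $2^j\mid x+1$. It relaxes the class-$j$ edges out of all $u$ with $x-2^j<\tau(s,u)\le x$. There are at most $2d$ relaxations.

An edge $(u,v)$ on a shortest path is relaxed in a step $x$ with $\tau(s,u)\le x<\tau(s,v)$. By induction, $T(s,v)$ contains all shortest paths before step $\tau(s,v)$.

Call a vertex *active* in a relaxation if it is an end of a relaxed edge. The graph is undirected, so an active vertex $v$ satisfies $|\tau(s,v)-x|<3\cdot2^j$. Each vertex is thus active $O(1)$ times per class, and $O(\nu)$ times per source.

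*Layout.* Let $k=\lceil m/n\rceil$ and $q=\lfloor\sqrt{m/M}\rfloor$. Then $\kappa=\Theta(\min\{k,q\})$, $q^2\le p\le M$, and $k=O(\sqrt m)=O(M)$. Form teams of $q^2$ processors. Each team stores the graph and handles $O(B)$ batches of at most $k$ sources.

Split the vertices into $O(n)$ copies with at most $k$ incident edges each. Arrange the copies of each vertex in a binary tree. An *entry* is a pair of a source and a copy, and it is active when its vertex is. Give each entry a random *home* processor in the team.

Arrange the team as a $q\times q$ grid if $k\ge q$, and as a $q^2\times1$ grid otherwise. Give each copy a random row and a random column. Store edge $(u,v)$ in the row of $u$ and the column of $v$. By (2), applied first to rows and then to columns, each processor stores $\tilde O(m/q^2+k)=\tilde O(M)$ edges. It is also home to $\tilde O(M)$ entries per batch.

A relaxation spreads values down the trees and sends each value to its grid row. Each processor multiplies, adds the products for the same entry, and sends the sums to their homes. The sums are then added up the trees.

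*Load.* Consider a fixed list of $z$ activations within one batch. Each entry occurs in it $O(\nu)$ times, and each copy $O(k\nu)$ times.

On the square grid, an activation costs its home $O(q)$ words, and it costs each processor in its row or column $O(1)$ words. By (2), the load per processor is $\tilde O(z/q+q+k)$.

On the other grid, an activation costs its home and its row processor $O(k)$ words each. The load is $\tilde O(zk/q^2+k^2)$, where $k^2<q^2\le M$.

Both loads are $\tilde O(z\kappa/q^2+M)$. We use only polynomially many lists, and none depends on the random choices. So we can fix a layout for which all these estimates hold.

*Cost.* One source has $O(n)=O(m/\kappa)$ entries. In each relaxation, group the sources greedily so that every group has $O(m/\kappa)$ active entries, and all but one have at least $m/\kappa$. A group has load $\tilde O(M)$ and takes $O(\nu)$ supersteps.

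A batch has $O(m\nu)$ activations. It therefore has $O(d+\kappa\nu)$ groups and total load $\tilde O(M\kappa)$. Multiplying by $O(B)$ batches proves the lemma. ∎

### 5.2 Combined Bound

**Theorem 8.** *Assume (1), $p\le M$, and $d\le\min\{m/M,\sqrt B\}$. Up to polylogarithmic factors in cost and memory, the worst-case costs of counting all shortest paths in $\mathcal G(n,m,d)$ with a multpath algorithm are*
$$W=\tilde\Theta\Big(\frac{n^2\kappa}{p}\Big),\qquad S=\tilde\Theta\Big(\frac{n^2}{pM}\,(d+\kappa)\Big).$$
*One schedule attains both.*

*Proof.* Theorems 3 and 5 give the lower bounds, and Lemma 7 gives the schedule. For $C$ large enough, multiplying $M$ by the fixed power of $\nu$ in Lemma 7 changes the lower bounds only by polylogarithmic factors. ∎

#### 5.2.1 Comparison to the MFBC Analysis

With $M=cm/p$, the MFBC bandwidth $n^2/\sqrt{cp}$ equals $(n^2/p)\sqrt{m/M}$. Under (1), it is therefore optimal among multpath algorithms, up to polylogarithmic factors, whenever $m/n\ge\sqrt{m/M}$. Lemma 2 also limits what more memory can achieve.

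**Corollary 9.** *Let $n\le m\le n^2$ and $p\le m$. Suppose memory is unlimited and each processor starts with $O(m/p)$ words. Then every multpath algorithm on $G_1$ has*
$$W+m/p=\tilde\Omega\Big(\min\Big\{m,\ \frac{nm}p,\ \Big(\frac{n^2\sqrt m}{p}\Big)^{2/3}\Big\}\Big).$$

*Proof.* Use one phase per processor, with $\mu=W+O(m/p)$. Either $\mu>m/\nu^{18}$, or Lemma 2 gives $p\mu=\tilde\Omega(n^2\min\{m/n,\sqrt{m/\mu}\})$. Solve for $\mu$. ∎

The analysis in [19] derives the cost $n^2/\sqrt{cp}+cm/p$ and states its minimum over $c$ as $n\sqrt m/p^{2/3}$. Balancing the two terms gives $(n^2\sqrt m/p)^{2/3}$ instead.

No other multpath algorithm can recover the stated value. For $m=n^2/p^{2/3}$ and $n^{\Omega(1)}\le p\le n$, Corollary 9 gives $W=\tilde\Omega(n^2/p^{8/9})$. The saving over the dense cost $n^2/p^{2/3}$ is thus at most $\tilde O(p^{2/9})$, rather than $p^{1/3}$.

#### 5.2.2 Discussion on Latency

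The MFBC latency is the product of $B$, $d$, and $\sqrt{m/M}$. Theorem 6 shows that the factor $B$ is unavoidable for any algorithm that reports the distances. In the range of Theorem 8, the products $Bd$ and $B\kappa$ are unavoidable for multpath algorithms, and their sum suffices when measured in supersteps. For $d$ much larger than $\min\{m/M,\sqrt B\}$, our bounds on $S$ need not match.

#### 5.2.3 Discussion on Weighted Graphs

The proof of Theorem 5 needs weights, because it uses tied shortest paths with very different numbers of edges. We do not prove the factor $d$ for unweighted graphs.

The proofs for $G_1$ and $G_2$ use only the directed paths of an acyclic orientation. If $A$ is its weighted adjacency matrix, these paths are the terms of the entries of $(I-A)^{-1}$. So the multpath lower bounds also apply to producing all entries of a sparse triangular inverse with the operations of Section 3.

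## 6 Conclusion

In the range of Theorem 8, we have determined the bandwidth and synchronization costs of exact path counting with multpath arithmetic, up to polylogarithmic factors. Saving memory by batching has a multiplicative price: on weighted graphs, the diameter is paid again for every batch. Pipelining, shortcuts, and recomputation do not remove this price.

In that range, a polynomially cheaper exact BC algorithm must leave the multpath model or avoid forming the pairwise counts. If it still reports all distances, Theorem 6 requires nearly quadratic total communication. Whether the $n$ scores alone can be obtained with less remains open.

## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.

[2] J. Alwen, J. Blocki, K. Pietrzak. Depth-robust graphs and their cumulative memory complexity. *EUROCRYPT*, 2017.

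[3] J. Alwen, V. Serbinenko. High parallel complexity graphs and memory-hard functions. *STOC*, 2015.

[4] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.* 11, 1982.

[5] U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociol.* 25, 2001.

[6] G. Dinh, V. Goyal, R. Kimmerer, J. Demmel, Z. Zhang. Information-theoretic communication lower bounds for sparse matrix multiplication. arXiv:2611.40250, 2026.

[7] P. Erdős, R. L. Graham, E. Szemerédi. On sparse graphs with dense long paths. *Comput. Math. Appl.* 1, 1975.

[8] S. Garg, S. He, Y. Li, P. A. Papakonstantinou, X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.

[9] G. Greiner, R. Jacob. The I/O complexity of sparse matrix dense matrix multiplication. *LATIN*, 2010.

[10] L. Hoang et al. A round-efficient distributed betweenness centrality algorithm. *PPoPP*, 2019.

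[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[12] S. Holzer, R. Wattenhofer. Optimal distributed all pairs shortest paths and applications. *PODC*, 2012.

[13] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[14] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[15] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64, 2004.

[16] A. Karczmarz, P. Sankowski. A deterministic parallel APSP algorithm and its applications. *SODA*, 2021.

[17] U. Meyer, N. Zeh. I/O-efficient undirected shortest paths. *ESA*, 2003.

[18] M. Snir. Size-depth trade-offs for monotone arithmetic circuits. *Theoret. Comput. Sci.* 82, 1991.

[19] E. Solomonik, M. Besta, F. Vella, T. Hoefler. Scaling betweenness centrality using communication-efficient sparse matrix multiplication. *SC*, 2017. arXiv:1609.07008.

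[20] E. Solomonik, E. Carson, N. Knight, J. Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. *SPAA*, 2014.

[21] A. Tiskin. All-pairs shortest paths computation in the BSP model. *ICALP*, 2001.
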